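\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for a second order dynamical system governed by a maximal comonotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper a short proof is given of the convergence theorem of Tan, Hu and Fang for a second order dynamical system associated with a maximal comonotone operator. Two brief computations, a distance estimate and a difference of squares, replace the parametrized families of energies used in earlier proofs. They yield the integral estimates, the $o(1/t)$ rates and the weak convergence of the trajectory, and they carry over to the discrete algorithm. The theorem was stated for $\alpha\geq\beta+1$, but its original proof requires $\alpha>\beta+1$. In the case of equality, we show by an example that three of the stated integral estimates are false, and we prove all the other assertions.
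\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\HH$ be a real Hilbert space and let $\A:\HH\to2^{\HH}$ be a maximal comonotone operator. We are concerned with the problem
\begin{equation}\label{problem}
\mbox{find}\quad x^*\in\HH\quad\mbox{such that}\quad 0\in\A(x^*).
\end{equation}
For monotone $\A$, the classical method is the proximal point algorithm \cite{Rockafellar}. Kim \cite{Kim} accelerates it so that the residual is $O(1/k)$. Maing\'e \cite{Mainge} combines inertia, relaxation and a correction term to obtain the rate $o(1/k)$ together with weak convergence of the iterates.

Such methods have counterparts in continuous time. Attouch and Peypouquet \cite{AttouchP} apply a vanishing damping $\alpha/t$ to a system driven by the Yosida regularization of $\A$, and Attouch and L\'aszl\'o \cite{AttouchL} add a Newton-like term. For comonotone $\A$, Tan, Hu and Fang \cite{THF} use the Yosida regularization $\A_\eta$ with a fixed index and study
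\begin{equation}\label{DS}
\left\{
\begin{array}{l}
\mu(t)=\A_\eta x(t),\\[2pt]
\ddot x(t)+\dot\mu(t)+\frac{\alpha}{t}\dot x(t)+\frac{\beta}{t}\mu(t)=0,\qquad t\geq t_0>0.
\end{array}
\right.
\end{equation}
Their main result \cite[Theorem 4.1]{THF} is stated for $\beta>1$ and $\alpha\geq\beta+1$. It asserts four integral estimates, the rate $o(1/t)$ for $\dot x$ and $\mu$, and weak convergence of $x(t)$ to a solution of \eqref{problem}. Its discrete version is \cite[Theorem 5.1]{THF}.

With a monotone Lipschitz operator in place of $\A_\eta$, the system \eqref{DS} is analyzed by Bo\c{t}, Csetnek and Nguyen \cite{BCN} for $\beta=\alpha/2$, and by Bo\c{t}, Chenchene and Fadili \cite[Theorem 2.2]{BCF} for $1<\beta<\alpha-1$. The proofs in \cite{THF} and \cite{BCF} differentiate a one-parameter family of energies, control the mixed terms, subtract two members of the family, and apply a lemma on an auxiliary differential equation. Yuan and Zhang \cite{YZ} treat a closely related system by means of three Lyapunov functions.

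The purpose of this paper is to give a simpler proof. We first estimate $v=\dot x+\mu$, using a sum $E$ of two squared distances. This function is known. For $\beta=\alpha/2$, Zhang, Zhou and Zhang \cite[Section 3]{ZZZ} use it to bound the trajectories of a regularized system, before turning to the energy of \cite{BCN} for the rates. It appears in expanded form in Bo\c{t}, Chenchene and Hulett \cite{BCH}, and a similar function appears in \cite{YZ}. Our observation is that, once $v$ is estimated, the identity $\langle p-p',p+p'\rangle=\|p\|^2-\|p'\|^2$ transfers the estimate to $\dot x$. No mixed term is left to absorb, and no parameter has to be tuned.

The case $\alpha=\beta+1$ requires a correction of the statement. The proof in \cite{THF} bounds $(\alpha-\beta-1)\int t\|\dot x\|^2dt$ and deduces everything else from the finiteness of this integral, so it does not cover that case. In fact this integral and two others can then be infinite. We prove that all the remaining assertions do hold when $\alpha=\beta+1$. Only the rate $o(1/t)$ needs an additional step.

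Section 2 collects the standard facts we need, and Section 3 puts \eqref{DS} in first order form. The main theorem is proved in Section 4 and its discrete version in Section 5. Section 6 contains the counterexample. No result of \cite{THF} is used.

\section{Preliminaries}

We write $\gra\A$ for the graph of $\A$ and $\zer\A=\A^{-1}(0)$. For $\eta>0$ we set $J_\eta^{\A}=(Id+\eta\A)^{-1}$ and $\A_\eta=\frac1\eta(Id-J^{\A}_\eta)$.

\begin{definition}(See \cite{BMW})
Let $\rho\in\mathbb{R}$. The operator $\A$ is $\rho$-comonotone if $\langle x-y,u-w\rangle\geq\rho\|u-w\|^2$ for all $(x,u),(y,w)\in\gra\A$. It is maximally $\rho$-comonotone if, in addition, no proper extension of $\A$ has this property.
\end{definition}

The following properties are well known. We include the proof for completeness.

\begin{proposition}\label{yosida}
Let $\A$ be maximally $\rho$-comonotone, $\eta>0$ and $c:=\rho+\eta>0$. Then $\A_\eta$ is single-valued on all of $\HH$, and:
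\begin{itemize}
\item[(i)] $g=\A_\eta x\Leftrightarrow g\in\A(x-\eta g)$. In particular, $\zer\A_\eta=\zer\A$.
\item[(ii)] $\langle x-y,\A_\eta x-\A_\eta y\rangle\geq c\|\A_\eta x-\A_\eta y\|^2$ for all $x,y\in\HH$. In particular, $\A_\eta$ is monotone and Lipschitz continuous.
\item[(iii)] If $x_n\rightharpoonup\bar x$ and $\A_\eta x_n\to0$, then $\bar x\in\zer\A$.
\end{itemize}
\end{proposition}

\begin{proof}
Under the bijection $(x,u)\mapsto(u,x-\rho u)$, $\rho$-comonotone graphs correspond to monotone graphs. Hence $M=\A^{-1}-\rho Id$ is maximally monotone. By the definitions,
$$g\in\A_\eta x\ \Leftrightarrow\ g\in\A(x-\eta g)\ \Leftrightarrow\ x-cg\in Mg.$$
Minty's theorem \cite[Theorem 21.1]{BC} says that the last inclusion has a solution $g$ for every $x$. The monotonicity of $M$ gives its uniqueness and (ii). For (iii), note that $c\|\A_\eta x_n-\A_\eta\bar x\|^2\leq\langle x_n-\bar x,\A_\eta x_n-\A_\eta\bar x\rangle\to0$.
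\end{proof}

\begin{lemma}\label{limit}
Let $f:[t_0,+\infty)\to\mathbb{R}$ be locally absolutely continuous and bounded below. If $\dot f+g\leq e$ almost everywhere, where $g\geq0$ is measurable and $e$ is integrable, then $f$ has a finite limit and $g$ is integrable. The same holds for sequences, with differences and sums in place of derivatives and integrals.
\end{lemma}

\begin{proof}
The function $f(t)-\int_{t_0}^te$ is bounded below and has derivative at most $-g\leq0$. The discrete case is identical.
\end{proof}

\begin{lemma}(Opial; see \cite[Lemma 5.3]{AAS} and \cite[Lemma 2.47]{BC})\label{opial}
Let $\emptyset\neq S\subset\HH$ and $x:[t_0,+\infty)\to\HH$. Suppose that, as $t\to+\infty$, $\|x(t)-x^*\|$ converges for each $x^*\in S$ and all weak sequential cluster points of $x(t)$ lie in $S$. Then $x(t)$ has a weak limit in $S$. The same holds for sequences.
\end{lemma}

\section{Existence and uniqueness of solutions}

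From now on we work in the setting of \cite{THF}:
\begin{equation}
\A\mbox{ is maximally $\rho$-comonotone},\quad\zer\A\neq\emptyset,\quad\eta>\max\{-2\rho,0\}.\tag{$H$}
\end{equation}
Then $c=\rho+\eta>0$. A trajectory of \eqref{DS} is a function $x:[t_0,+\infty)\to\HH$ such that $x$ and $\dot x$ are locally absolutely continuous and \eqref{DS} holds almost everywhere. Put
$$a=\alpha-\beta,\qquad b=\beta-1,\qquad v=\dot x+\mu,\qquad q=tv.$$
In this notation \eqref{DS} reads
\begin{equation}\label{first}
t\dot v=-(a\dot x+\beta v),\qquad\mbox{equivalently}\qquad\dot q=-(a\dot x+bv).
\end{equation}
Together with $\dot x=v-\A_\eta x$, this is a first order system for $(x,v)$. Its vector field is continuous, and Lipschitz in $(x,v)$ uniformly for $t\geq t_0$. By the Cauchy--Lipschitz theorem it has a unique global $C^1$ solution for any initial data, and $\mu$ and $\dot x=v-\mu$ are then locally Lipschitz. Thus each pair $(x(t_0),\dot x(t_0))$ determines exactly one trajectory.

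Applying Proposition \ref{yosida}(ii) to $x(t+h)$ and $x(t)$, dividing by $h^2$ and letting $h\to0$, we also get
\begin{equation}\label{coco}
\langle\dot x,\dot\mu\rangle\geq c\|\dot\mu\|^2\quad\mbox{almost everywhere}.
\end{equation}

\section{Convergence analysis}

The next theorem is \cite[Theorem 4.1]{THF}, except for the proviso in (i). Example \ref{example} shows that the proviso is necessary.

\begin{theorem}\label{main}
Assume $(H)$, $\beta>1$ and $\alpha\geq\beta+1$. Every trajectory of \eqref{DS} has the following properties.
\begin{itemize}
\item[(i)] The function $t\|\dot x+\mu\|^2$ is integrable on $[t_0,+\infty)$. If $\alpha>\beta+1$, so are $t\|\dot x\|^2$, $t\|\mu\|^2$ and $t|\langle\dot x,\mu\rangle|$.
\item[(ii)] $t\|\dot x(t)\|$, $t\|\mu(t)\|$ and $t\|\dot x(t)+\mu(t)\|$ tend to $0$ as $t\to+\infty$.
\item[(iii)] $\|x(t)-x^*\|^2$ converges for each $x^*\in\zer\A$.
\item[(iv)] $x(t)$ converges weakly to a point of $\zer\A$.
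\end{itemize}
\end{theorem}

\begin{proof}
We have $a\geq1$ and $b>0$. Fix $x^*\in\zer\A$.

\medskip
{\it Step 1: A distance estimate.} Let $z=x+q/a$, so that $a\dot z=-bv$ by \eqref{first}, and let
$$E=b\|x-x^*\|^2+a\|z-x^*\|^2.$$
Since $\langle x-x^*,\mu\rangle\geq0$,
$$\tfrac12\dot E=b\langle x-x^*,v-\mu\rangle-b\langle z-x^*,v\rangle\leq b\langle x-z,v\rangle=-\frac ba\,t\|v\|^2.$$
Hence $E$ converges, $x$ and $q=a(z-x)$ are bounded, and
\begin{equation}\label{intv}
\int_{t_0}^{+\infty}t\|v\|^2dt=\int_{t_0}^{+\infty}\|q\|^2\,\frac{dt}{t}<+\infty.
\end{equation}

{\it Step 2: A difference of squares.} Let $G=a\|\dot x\|^2-\beta\|v\|^2$. From $\ddot x=\dot v-\dot\mu$ and \eqref{first},
$$\tfrac t2\dot G+at\langle\dot x,\dot\mu\rangle=\langle a\dot x-\beta v,\,t\dot v\rangle=\beta^2\|v\|^2-a^2\|\dot x\|^2.$$
Add $G$, multiply by $t$ and use \eqref{coco}:
\begin{equation}\label{key}
\tfrac12\tfrac{d}{dt}(t^2G)+a(a-1)\,t\|\dot x\|^2+ac\,t^2\|\dot\mu\|^2\leq b\beta\,t\|v\|^2.
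\end{equation}
Here $t^2G=a\|t\dot x\|^2-\beta\|q\|^2$ is bounded below. By \eqref{intv} and Lemma \ref{limit}, $t^2G$ converges, and $(a-1)t\|\dot x\|^2$ and $t^2\|\dot\mu\|^2$ are integrable. In particular, $t\dot x$ is bounded. Assertion (i) now follows from $\mu=v-\dot x$ and the Cauchy--Schwarz inequality.

\medskip
{\it Step 3: The limits.} By \eqref{first}, $t\dot q$ is bounded, so
$$\left|\tfrac{d}{dt}\|q\|^3\right|\leq3\|t\dot q\|\cdot t\|v\|^2$$
is integrable. Thus $\|q\|$ converges, and \eqref{intv} forces $q\to0$. Consequently $E-(a+b)\|x-x^*\|^2\to0$, which gives (iii). Since $\mu=v-\dot x\to0$, Proposition \ref{yosida}(iii) and Lemma \ref{opial} give (iv).

As $t^2G$ converges and $q\to0$, the limit $\ell=\lim t\|\dot x(t)\|$ exists, and (ii) amounts to $\ell=0$. If $a>1$, this follows from the integrability of $t\|\dot x\|^2$. The proof is complete for $\alpha>\beta+1$.

\medskip
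{\it Step 4: $\ell=0$ when $\alpha=\beta+1$.} Now $a=1$. We repeat Step 2 with increments in place of derivatives. Fix $h\geq t_0$. For $t\geq h$ put $m=t+h/2$ and
\begin{gather*}
D=x(t+h)-x(t),\qquad V=v(t+h)-v(t),\qquad w=\int_t^{t+h}v(s)\,ds,\\
R=bw+\tfrac h2\big(v(t)+v(t+h)\big),\qquad\Phi=\|D\|^2-b\|w\|^2-h\int_t^{t+h}\|v(s)\|^2ds.
\end{gather*}
Integrating $\dot q=-(\dot x+bv)$ over $[t,t+h]$ gives $mV=-(D+R)$. The monotonicity of $\A_\eta$ gives $\langle D,\dot D\rangle\leq\langle D,V\rangle$. Therefore
$$\tfrac m2\dot\Phi\leq\langle D-R,\,mV\rangle=\|R\|^2-\|D\|^2\leq\|R\|^2-\Phi,$$
and so $\frac{d}{dt}(m^2\Phi)\leq2m\|R\|^2\leq3t\|R\|^2$. The vector $R/(\beta h)$ is an average of $v(t+s)$ over $s\in[0,h]$, with weights independent of $t$. Integration from $h$ and Jensen's inequality thus yield
\begin{equation}\label{shift}
\frac{m^2\Phi(t)}{h^2}\leq\frac94\|x(2h)-x(h)\|^2+3\beta^2\int_h^{+\infty}s\|v(s)\|^2ds.
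\end{equation}
Let $t\to+\infty$ with $h$ fixed. Uniformly for $s\in[t,t+h]$,
$$t\|\dot x(s)-\dot x(t)\|\leq\|q(s)\|+\|q(t)\|+\Big(h\int_t^{+\infty}\tau^2\|\dot\mu(\tau)\|^2d\tau\Big)^{1/2}\to0.$$
Hence $t\|D\|\to h\ell$. The other two terms of $\Phi$ are $o(t^{-2})$, so the left side of \eqref{shift} tends to $\ell^2$. Finally, the right side tends to $0$ as $h\to+\infty$, by \eqref{intv} and because
$$x(2h)-x(h)=q(h)-q(2h)-b\int_h^{2h}q(s)\,\frac{ds}{s}\to0.$$
Thus $\ell=0$.
\end{proof}

\begin{remark}
The member $\varepsilon_\beta$ of the family of energies in \cite{THF} equals $\frac\beta2E+\frac1{2a}t^2G$. In this sum the terms $t\|v\|^2$ produced by Steps 1 and 2 cancel, so \eqref{intv} is lost and must be recovered by other means. Keeping the two parts separate is what shortens the proof.

A cancellation of mixed terms akin to Step 2 occurs in \cite[Lemma 3]{YZ}. The cube in Step 3 is a familiar substitute for Barb\u{a}lat's lemma; see \cite{Tao}. The comparison of short and long increments in Step 4 is modelled on the result of Baillon, Bruck and Reich \cite{BBR} for averaged mappings.
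\end{remark}

\begin{remark}
Steps 1--3, with $c=0$ and without the estimate on $\dot\mu$, apply to any monotone Lipschitz operator on $\HH$ that has a zero. Indeed, such an operator is maximally monotone, and so has the property in Proposition \ref{yosida}(iii) by \cite[Proposition 20.38]{BC}. For $\beta=\alpha-1>1$ we obtain weak convergence and the rate $O(1/t)$. The asymptotic behavior in this case is left open in \cite[Section 2.2.1]{BCF}. The rotation example given there shows that Step 4 cannot dispense with $c>0$.
\end{remark}

\section{A discrete algorithm}

In this section we apply the same four steps to the algorithm of \cite{THF}. Given $x_0,x_1,y_0\in\HH$, it is defined for $k\geq1$ by
\begin{equation}\label{alg}
\left\{
\begin{array}{rcl}
y_k&=&x_k+(1-\frac\alpha k)(x_k-x_{k-1})+(1-\frac\beta k)(y_{k-1}-x_k),\\[3pt]
x_{k+1}&=&(1-\frac1{\eta+1})y_k+\frac1{\eta+1}J^{\A}_{\eta+1}y_k.
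\end{array}
\right.
\end{equation}
Put
$$u_k=x_k-x_{k-1},\qquad\mu_k=\A_\eta x_k,\qquad v_k=u_k+\mu_k,\qquad q_k=(k-1)v_k.$$
The vector $g=y_k-x_{k+1}=\A_{\eta+1}y_k$ lies in $\A(y_k-(\eta+1)g)=\A(x_{k+1}-\eta g)$, so $g=\mu_{k+1}$ by Proposition \ref{yosida}(i). For $k\geq2$ the first line of \eqref{alg} therefore becomes
\begin{equation}\label{dfirst}
k(v_{k+1}-v_k)=-(au_k+\beta v_k),\quad\mbox{equivalently}\quad q_{k+1}-q_k=-(au_k+bv_k).
\end{equation}
The next theorem is \cite[Theorem 5.1]{THF}, again with a necessary proviso in (i).

\begin{theorem}\label{dmain}
Assume $(H)$, $\beta>1$ and $\alpha\geq\beta+1$. The iterates of \eqref{alg} have the following properties.
\begin{itemize}
\item[(i)] The series $\sum k^2\|\mu_{k+1}-\mu_k\|^2$ and $\sum k^2\|\mu_{k+1}-(1-\frac\beta k)\mu_k\|^2$ converge. If $\alpha>\beta+1$, so do $\sum k\|\mu_k\|^2$ and $\sum k\|x_{k+1}-x_k\|^2$.
\item[(ii)] $k\|x_k-x_{k-1}\|\to0$ and $k\|\mu_k\|\to0$.
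\item[(iii)] $\|x_k-x^*\|^2$ converges for each $x^*\in\zer\A$.
\item[(iv)] $x_k$ converges weakly to a point of $\zer\A$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1.} Fix $x^*\in\zer\A$. Let $z_k=x_{k-1}+q_k/a$ and
$$E_k=b\|x_{k-1}-x^*\|^2+a\|z_k-x^*\|^2.$$
By \eqref{dfirst}, $z_{k+1}=z_k-\frac bav_k$. By monotonicity, $\|x_k-x^*\|\leq\|x_k-x^*+\mu_k\|=\|x_{k-1}-x^*+v_k\|$. Thus
$$E_{k+1}-E_k\leq2b\langle x_{k-1}-z_k,v_k\rangle+\Big(b+\frac{b^2}{a}\Big)\|v_k\|^2=-\frac ba(2k-\alpha-1)\|v_k\|^2.$$
Hence $E_k$ converges, $x_k$ and $q_k$ are bounded, and $\sum k\|v_k\|^2<+\infty$.

\medskip
{\it Step 2.} Let $G_k=a\|u_k\|^2-\beta\|v_k\|^2$, $\delta_k=v_{k+1}-v_k$ and $d_k=\mu_{k+1}-\mu_k$. Since $u_{k+1}+d_k=u_k+\delta_k$ and $\langle u_{k+1},d_k\rangle\geq0$,
$$G_{k+1}-G_k+a\|d_k\|^2\leq2\langle au_k-\beta v_k,\delta_k\rangle+(a-\beta)\|\delta_k\|^2.$$
Multiply by $k^2$ and add the inequality $(2k-1)G_k\leq2ka\|u_k\|^2$. Using \eqref{dfirst}, $a-\beta\leq a-1$ and $k^2\|\delta_k\|^2\leq2a^2\|u_k\|^2+2\beta^2\|v_k\|^2$, we obtain
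\begin{multline*}
k^2G_{k+1}-(k-1)^2G_k+2a(a-1)(k-a)\|u_k\|^2+ak^2\|d_k\|^2\\
\leq2\beta^2(k+a-1)\|v_k\|^2.
\end{multline*}
As $(k-1)^2G_k\geq-\beta\|q_k\|^2$, Lemma \ref{limit} applies for large $k$. It shows that $(k-1)^2G_k$ converges and that $(a-1)k\|u_k\|^2$ and $k^2\|d_k\|^2$ are summable. In particular, $u_k$ and $\mu_k=v_k-u_k$ are $O(1/k)$. Since $k\mu_{k+1}-(k-\beta)\mu_k=kd_k+\beta\mu_k$, assertion (i) follows.

\medskip
{\it Step 3.} By \eqref{dfirst}, $q_{k+1}-q_k=O(1/k)$, so
$$\big|\|q_{k+1}\|^3-\|q_k\|^3\big|=O\big((\|q_k\|^2+\|q_{k+1}\|^2)/k\big)$$
is summable. Thus $\|q_k\|$ converges, and its limit is $0$ because $\sum\|q_k\|^2/k<+\infty$. Then $E_k-(a+b)\|x_{k-1}-x^*\|^2\to0$, which gives (iii). Proposition \ref{yosida}(iii) and Lemma \ref{opial} give (iv). Moreover $\ell=\lim k\|u_k\|$ exists, and (ii) amounts to $\ell=0$. For $a>1$ this follows from (i).

\medskip
{\it Step 4.} Let $a=1$. For integers $k\geq h\geq4$ put $m=k-1+h/2$ and
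\begin{gather*}
D_k=x_{k+h-1}-x_{k-1},\qquad V_k=v_{k+h}-v_k,\qquad w_k=\sum_{j=k}^{k+h-1}v_j,\\
R_k=bw_k+\tfrac h2(v_k+v_{k+h}),\qquad\Phi_k=\|D_k\|^2-b\|w_k\|^2-h\sum_{j=k}^{k+h-1}\|v_j\|^2.
\end{gather*}
Summing \eqref{dfirst} gives $mV_k=-(D_k+R_k)$. Since $D_{k+1}+\mu_{k+h}-\mu_k=D_k+V_k$, monotonicity gives $\|D_{k+1}\|\leq\|D_k+V_k\|$. Therefore
\begin{align*}
\Phi_{k+1}-\Phi_k&\leq2\langle D_k-R_k,V_k\rangle+\|V_k\|^2\\
&\leq\frac{2(m+1)}{m^2}\|R_k\|^2-\frac{2(m-1)}{m^2}\|D_k\|^2.
\end{align*}
Multiply by $(m+1)^2$ and add $(2m+1)\Phi_k\leq(2m+1)\|D_k\|^2$. The coefficient of $\|D_k\|^2$ becomes $(2m+2-m^2)/m^2$. Since $3\leq m\leq3k/2$, it is negative, and
$$(m+1)^2\Phi_{k+1}-m^2\Phi_k\leq\frac{2(m+1)^3}{m^2}\|R_k\|^2\leq8k\|R_k\|^2.$$
Now $k(u_{k+1}-u_k)=k\delta_k-kd_k\to0$. For fixed $h$ it follows that $k\|D_k\|\to h\ell$ and $m^2\Phi_k\to h^2\ell^2$. Summation from $k=h$ and Jensen's inequality give, as in \eqref{shift},
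$$\ell^2\leq\frac94\|D_h\|^2+8\beta^2\sum_{k\geq h}k\|v_k\|^2.$$
As $h\to+\infty$, we have $D_h=q_h-q_{2h}-b\sum_{j=h}^{2h-1}v_j\to0$. Thus $\ell=0$.
\end{proof}

\section{A counterexample}

In this section we show that each estimate for which Theorems \ref{main} and \ref{dmain} assume $\alpha>\beta+1$ can fail when $\alpha=\beta+1$, even for a linear monotone operator.

\begin{example}\label{example}
Let $\beta>1$, $\alpha=\beta+1$ and $\eta>0$. Let $\HH$ be the complex space $\ell^2$, regarded as a real Hilbert space, and define
$$(\A x)^{(n)}=i\omega_nx^{(n)},\qquad\omega_n=e^{-4^n},\qquad n\geq1.$$
This operator is bounded and skew, so $(H)$ holds with $\rho=0$. The operator $\A_\eta$ multiplies the $n$th coordinate by $\lambda_n=i\omega_n/(1+i\eta\omega_n)$. Writing $r_n=|\lambda_n|$, we have $r_n\leq\omega_n$ and $\operatorname{Re}\lambda_n=\eta r_n^2$. Put $\xi=(2^{-n})_{n\geq1}$ and $I_n=[r_n^{-1},r_n^{-2}]$.

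Consider the trajectory with $x(t_0)=\xi/\beta$ and $\dot x(t_0)=0$. By linearity, \eqref{DS} says that $p=t\dot x+\beta x$ solves $\dot p=-\A_\eta p$, with $p(t_0)=\xi$. For large $n$ and $t\in I_n$ we have $|x^{(n)}|=|\mu^{(n)}|/r_n\leq t|\mu^{(n)}|$, and hence
$$e^{-\eta}2^{-n}\leq|p^{(n)}(t)|\leq t\big(|\dot x^{(n)}(t)|+\beta|\mu^{(n)}(t)|\big).$$
It follows that
$$\int_{I_n}t\big(|\dot x^{(n)}|+\beta|\mu^{(n)}|\big)^2dt\geq e^{-2\eta}4^{-n}\log\frac1{r_n}\geq e^{-2\eta}.$$
Summing over $n$ shows that $t(\|\dot x\|^2+\|\mu\|^2)$ is not integrable. But $t\|\dot x+\mu\|^2$ is integrable by \eqref{intv}. Therefore
$$\int_{t_0}^{+\infty}t\|\dot x\|^2dt=\int_{t_0}^{+\infty}t\|\mu\|^2dt=\int_{t_0}^{+\infty}t|\langle\dot x,\mu\rangle|\,dt=+\infty.$$

For the algorithm, take $x_0=x_1=\xi/\beta$ and $y_0=x_1+\A_\eta x_1$, so that \eqref{dfirst} holds for all $k\geq1$. Then $p_k=(k-\alpha)u_k+\beta x_k$ satisfies $p_1=\xi$ and $p_{k+1}-p_k=-\A_\eta p_{k+1}$. Since $|1+\lambda_n|^2=1+(2\eta+1)r_n^2$, for large $n$ and integers $k\in I_n$ we get
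$$e^{-\eta-1/2}\,2^{-n}\leq|p_k^{(n)}|\leq k\big(|u_k^{(n)}|+\beta|\mu_k^{(n)}|\big).$$
As $\sum_{k\in I_n}1/k\geq4^n-1$, the series $\sum k(\|u_k\|^2+\|\mu_k\|^2)$ diverges, whereas $\sum k\|u_k+\mu_k\|^2$ converges. Hence $\sum k\|\mu_k\|^2=\sum k\|x_{k+1}-x_k\|^2=+\infty$.
\end{example}

\section{Concluding remarks}

In this paper the convergence theorems of Tan, Hu and Fang \cite{THF} for the system \eqref{DS} and the algorithm \eqref{alg} are derived from a distance estimate and a difference of squares. For $\alpha>\beta+1$ this gives both theorems exactly as stated. For $\alpha=\beta+1$, three of the stated integrals and two of the stated series can diverge. All the other assertions, including the little-$o$ rates and the weak convergence, remain true in that case.

\end{document}
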